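# A Short Proof of Asymptotic Normality for Robust Spline Estimators of Heterogeneous Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference on an individualized treatment effect rests on the sampling distribution of its estimator. Li, Wang and Tu placed several treatment effect learners in one weighted formulation and stated that the resulting B-spline estimator is pointwise asymptotically normal, both for a general convex loss and for the least absolute deviation (LAD) loss. We give one short proof of both results. Each coordinate of the spline score is a monotone function of boundedly many coefficients. Rounding these coefficients to a geometric grid linearizes the score through a variance calculation alone. The resulting inequality, read in two norms, yields consistency and then the limit law. No empirical process theory, argmin theorem or Knight identity is needed. We also correct a constant in the general theorem, make its implicit regularity conditions explicit, and give counterexamples to the unadjusted statement.

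## 1. Introduction

A treatment recommendation for a patient with characteristics $x$ depends on the conditional average treatment effect $\tau_0(x)$ and on how precisely that effect is known. Li, Wang and Tu [1] showed that the modified covariate methods [2], the R-learner [3] and the inverse propensity weighting methods minimize weighted losses of a common form. That form also admits losses that resist outliers. Their main result, Theorem 1, gives the limit law of the spline estimator of $\tau_0(x)$ under a convex loss, and their Theorem 2 is its LAD counterpart.

Pointwise limit laws for regression splines have been studied extensively. Zhou, Shen and Wolfe [4] and Huang [5] treated least squares, where the estimator is explicit. The argument in [1] has the same outline as Yoshida's argument for quantile splines [6]. It uses four lemmas and two expansions of the objective, one by Taylor's formula and one by Knight's identity. It then passes to the minimizer by the convexity argument of Hjort and Pollard [7]. Belloni and colleagues [8] and Chao, Volgushev and Cheng [9] obtained Bahadur representations for quantile series estimators. The closest general theory is that of Cattaneo, Feng and Shigida [10], which covers many losses and local bases.

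The difficulty is that the number of spline coefficients diverges. The argmin theorem used in [1] concerns a fixed dimension, so the passage to the minimizer is left unjustified there. The works [8–10] handle growing dimension with empirical process inequalities, and they obtain uniform results with rates. They also require more smoothness. For example, [9] and [10] assume two derivatives of the expected score, whereas [1] assumes one.

Here we prove both theorems of [1] from a single elementary inequality, Lemma 1 in Appendix A. Its ingredients have earlier sources.

- Bracketing a monotone score between grid values is the Glivenko–Cantelli device, used for regression statistics by Jurečková [11] and Bickel [12].
- Geometric grids combined with second moment bounds appear in Huber [13].
- Locating an estimator by the sign of the score on a sphere is the method used by Portnoy [14].
- The decay of the inverse of a band matrix is classical [15], and it is also central in [4, 9, 10].

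Our contribution is to round each score coordinate separately, allow each its own random error, and average these errors with summable weights. No maximum over the coordinates is ever needed.

## 2. Methods

### 2.1 Models and Assumptions

The data are independent copies $(Y_i,T_i,X_i)$, $i=1,\dots,n$, of $(Y,T,X)$, where $T\in\{\pm1\}$, $X$ is univariate, and
$$Y=b_0(X)+\frac T2\,\tau_0(X)+\varepsilon .$$
We write $u$ for a generic covariate value and reserve $x\in(0,1)$ for the fixed point of estimation. The causal assumptions are those of [1].

*Assumption 1 (Ignorability).* Given $X$, the potential outcomes are independent of $T$.

*Assumption 2 (Positivity).* $p(u)=P(T=1\mid X=u)$ lies in $(0,1)$.

*Assumption 3 (Conditionally independent error).* Given $X$, the error $\varepsilon$ is independent of $T$.

### 2.2 The Unified Formulation

A learner is specified by functions $g(u)$, $w(u,t)$ and $c(u,t)$. As in the asymptotic analysis of [1], these are known. They satisfy:

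- **C1.** $p(u)w(u,1)c(u,1)+\{1-p(u)\}w(u,-1)c(u,-1)=0$.
- **C2.** $c(u,1)-c(u,-1)=1$.
- **C3.** $w(u,t)>0$ and $c(u,t)\ne0$, the form given in Appendix A.1 of [1].

We abbreviate $w=w(X,T)$ and $c=c(X,T)$, and put
$$e=Y-g(X)-c\,\tau_0(X),\qquad \bar w(u)=E[wc^2\mid X=u].$$

Let $B=(B_1,\dots,B_{K+q})^T$ be the B-spline basis of fixed degree $q\ge0$ on $[0,1]$ with knots $k/K$, where $K=K_n$. For a loss $\rho$, the estimator is $\hat\tau(x)=B(x)^T\hat\beta$, where $\hat\beta$ is any measurable choice of minimizer of
$$L_n(\beta)=\sum_{i=1}^n w(X_i,T_i)\,\rho\{Y_i-g(X_i)-c(X_i,T_i)B(X_i)^T\beta\}.$$

## 3. Asymptotic Properties of $\hat\tau(x)$

We use three deterministic facts about splines, on which [1] also relies.

**(S1)** The $B_k$ are nonnegative and sum to one, $\int B_k\le 1/K$, and $B_kB_l\equiv0$ for $|k-l|>q$. The function $B_k$ vanishes outside $[(k-q-1)/K,\,k/K]$. When this interval lies in $(0,1)$, $B_k(u)=M(Ku-k)$ for a fixed function $M$ whose integer translates sum to one [16].

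**(S2)** There is a constant $C_q>0$ such that $K\int_0^1\{B(u)^Tv\}^2du\ge C_q\|v\|^2$ for all $v$, where $\|\cdot\|$ is the Euclidean norm [4, Lemma 6.1].

**(S3)** If $\tau_0\in C^{q+1}[0,1]$, there are splines $\tau^*=B^T\beta^*$ with
$$\sup_{0<u<1}|\tau^*(u)-\tau_0(u)-b^a(u)|=o(K^{-q-1}),\qquad b^a(u)=-\frac{\tau_0^{(q+1)}(u)}{(q+1)!\,K^{q+1}}\,\mathrm{Br}_{q+1}(Ku).$$
Here $\mathrm{Br}_{q+1}$ is the Bernoulli polynomial of degree $q+1$, extended periodically from $[0,1)$, and its integral over a period is zero [4, 17].

Fix a selection $\rho'$ of the subgradient of $\rho$, and let
$$\Phi(s\mid u)=E[\rho(e-s)-\rho(e)\mid X=u],\qquad \Delta(s)=\rho(e-s)-\rho(e)+s\rho'(e).$$
The following conditions are numbered as in [1]. All bounds and limits in them are uniform in $u$.

- **C4.** The law $Q$ of $X$ has a bounded density $f$ on $[0,1]$.
- **C5.** $K\to\infty$ and $K=O(n^{1/(2q+3)})$.
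- **C6.** $\tau_0\in C^{q+1}[0,1]$.
- **C7.** $\rho:\mathbb R\to\mathbb R$ is convex.
- **C9.** $\Phi(\cdot\mid u)$ is twice differentiable on a fixed neighborhood of zero. The function $\nu(u)=\bar w(u)\Phi''(0\mid u)$ is bounded, and $\bar w(u)\Phi''(s\mid u)\to\nu(u)$ as $s\to0$.
- **C10.** $E[\{wc\,\Delta(s)\}^2\mid X=u]=o(s^2)$ as $s\to0$.
- **C11.** $E[|wc\,\rho'(e)|^{2+\gamma}\mid X=u]$ is bounded for some $\gamma>0$.

Condition C8 of [1], finiteness of $E[\rho'(e)^2\mid X,T]$, follows from C3 and C11. We also state a nondegeneracy condition that [1] uses only within its proofs.

- **ND.** The function $\nu f$ is bounded away from zero and is continuous at $x$.

Define
$$\sigma^2(u)=\frac{p(u)}{1-p(u)}\,w(u,1)^2c(u,1)^2\,E[\rho'(e)^2\mid X=u],$$
$$\mathbf D=\int\nu\,BB^T\,dQ,\qquad \mathbf G=\int\sigma^2BB^T\,dQ,\qquad \Psi_n(x)=\frac1K\,B(x)^T\mathbf D^{-1}\mathbf G\mathbf D^{-1}B(x).$$

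*Remark 1.* These conditions relate to the printed ones as follows.

- The density in C4 and Condition ND enter [1] through its Lemma 2, which takes $\nu$ continuous, requires $\mathbf D^{-1}=O(K)$, and uses the design lemmas of [4].
- The paper does not say that C9 and C11 are uniform in $u$, and it states C10 unconditionally. Appendix B shows that each of these weaker readings makes the theorem false, as does dropping continuity in ND.
- The paper evaluates C9–C11, $\mathbf D$ and $\mathbf G$ at the residual $e-c(\tau^*-\tau_0)(X)$, which depends on $n$. We use its limit $e$, supply the conditional expectations omitted from the two matrices, and correct the sign of the linear term in C10. By C9 and Property 2 below, the choice of residual changes $\Psi_n(x)$ by $o(1)$.
- We do not require $\rho$ to be differentiable or to have a unique minimizer, and the weight $wc$ in C10 is smaller in absolute value than the printed weight $w$.

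**Theorem 1.** *Suppose that Assumptions 1–3, C1–C7, C9–C11 and ND hold. Then $L_n$ has a minimizer with probability tending to one, and*
$$\hat\tau(x)-\tau_0(x)-b^a(x)=\sqrt{K/n}\;Z_n+o_P\big(\sqrt{K/n}+K^{-q-1}\big),\tag{1}$$
*where $Z_n$ has mean zero and variance $\Psi_n(x)=O(1)$. If $\Psi_n(x)\to\Psi(x)$, then $Z_n\stackrel{D}{\to}N(0,\Psi(x))$. If moreover $K\asymp n^{1/(2q+3)}$, then*
$$\sqrt{n/K}\,\{\hat\tau(x)-\tau_0(x)-b^a(x)\}\stackrel{D}{\to}N(0,\Psi(x)).\tag{2}$$

*Remark 2.* Theorem 1 of [1] is printed with $1/(4K)$ in the variance. The correct factor is $1/K$, which is also the factor in the last line of its proof. That proof uses $\sqrt{n/K}\,K^{-q-1}=O(1)$, so it reads C5 as $K\asymp n^{1/(2q+3)}$. For smaller $K$, (2) can fail while (1) remains true. Appendix B illustrates both points.

*Remark 3.* Our proof uses C5 only through $K\to\infty$ and $K=o(n^{2/5})$. It therefore also covers $n^{1/(2q+3)}\ll K\ll n^{2/5}$, where (2) holds with $b^a(x)$ omitted. If $\Psi_n(x)$ has no limit, the conclusions hold along every subsequence on which it converges.

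For the LAD loss, a single moment condition replaces C10 and C11.

- **C12.** $E[|wc|^{2+\gamma}\mid X=u]$ is bounded for some $\gamma\ge0$.

The LAD variance involves the conditional density $f_e(s\mid u)$ of $e$. In place of C9, we take this density to be bounded and continuous in $s$ near zero, uniformly in $u$. Put
$$\mathbf D_1=\int\bar w(u)f_e(0\mid u)\,B(u)B(u)^T\,dQ(u).$$
By Property 1 below, $f_e(0\mid u)$ is the conditional density of the outcome at $g(u)+c(u,t)\tau_0(u)$ in either arm $t$. Thus $\mathbf D_1$ is the matrix derived in Lemma 4 of [1].

**Theorem 2.** *Let $\rho(y)=|y|$, with $f_e$ as above. Suppose that Assumptions 1–3, C1–C6 and C12 hold, and that ND holds with $\nu=2\bar w f_e(0\mid\cdot)$. Then all conclusions of Theorem 1 hold, with $E[\rho'(e)^2\mid X]=1$ in $\mathbf G$ and*
$$\Psi_n(x)=\frac1{4K}\,B(x)^T\mathbf D_1^{-1}\mathbf G\mathbf D_1^{-1}B(x).$$

## 4. Discussion

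The treatment structure enters the proof only through two elementary properties of the score. In particular, C2 gives the residual at $\tau_0$ the same conditional law in both arms, and C1 then centers the score for every loss. The rest uses convexity of the loss together with positivity and local support of the basis. Since the empirical score is never differentiated, smooth and nonsmooth losses are handled together.

The scope is that of the theorems in [1]: one covariate, known nuisance functions, no penalty and a convex loss. The bisquare loss mentioned in [1] is not convex, so it falls outside Condition C7 in either paper. For uniform inference or explicit remainder rates, the stronger assumptions and methods of [8–10] remain appropriate.

## Appendices

## A. Derivation and Proofs

Throughout, $n$ is large and $C$ denotes constants that do not depend on $n$, on the indices $k,l$, or on the arguments $u,v,\delta$.

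### A.1. Basic properties of the score

Let $\varphi(s)=wc\,\rho'(e-cs)$, and let $\varphi_i$ be its value at observation $i$. Since $w>0$ and $\rho$ is convex,
$$s<s'\ \Longrightarrow\ \varphi(s)\ge\varphi(s'),\tag{3}$$
for either sign of $c$ and whichever subgradients are used at the two points.

**Property 1.** *We have $|c|<1$, and $e$ is independent of $T$ given $X$.*

*Proof of Property 1.* By C1 and C3, $c(u,1)$ and $c(u,-1)$ have opposite signs. By C2 they differ by one, so $0<c(u,1)<1$ and $-1<c(u,-1)<0$. Condition C2 also gives $T/2-c(X,T)=1/2-c(X,1)$. Hence $e-\varepsilon$ is a function of $X$, and Assumption 3 applies. $\blacksquare$

**Property 2.** *We have $E[\varphi(0)\mid X]=0$ and $E[\varphi(0)^2\mid X]=\sigma^2(X)\le C$. There is a function $\omega$, with $\omega(t)\to0$ as $t\downarrow0$, such that for small $t$, all $|s|\le t$ and all $u$,*
$$\big|E[\varphi(s)\mid X=u]+\nu(u)s\big|\le\omega(t)|s|,\qquad E[\{\varphi(s)-\varphi(0)\}^2\mid X=u]\le\omega(t).\tag{4}$$

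*Proof of Property 2.* Condition C1 gives $E[wc\mid X]=0$ and
$$E[(wc)^2\mid X=u]=\frac{p(u)}{1-p(u)}\,w(u,1)^2c(u,1)^2.$$
With Property 1 and C11, this proves the first sentence.

The variable $-\rho'(e-s)$ lies between the left and right difference quotients of $s\mapsto\rho(e-s)$. Taking expectations shows that $\Phi'(s\mid u)=-E[\rho'(e-s)\mid X=u]$. By Property 1 and C1,
$$E[\varphi(s)\mid X=u]=-E\big[wc\,\{\Phi'(cs\mid u)-\Phi'(0\mid u)\}\mid X=u\big].$$
The mean value theorem, $|c|<1$ and C9 give the first bound in (4).

The function $\Delta$ is convex and nonnegative. It has the subgradient $\rho'(e)-\rho'(e-s)$ at $s$, and the product of this subgradient with $s$ is nonnegative. Therefore $\Delta(2s)\ge|s|\,|\rho'(e-s)-\rho'(e)|$. Since $\rho'$ is monotone and $|c|<1$,
$$|\varphi(s)-\varphi(0)|\le|wc|\,\{\Delta(2s)+\Delta(-2s)\}/|s|\qquad(s\ne0),$$
and C10 gives the second bound. $\blacksquare$

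### A.2. Asymptotic Properties

Put
$$a=\sqrt{K/n}+K^{-q-1},\qquad r=K^{3/4}.$$
Then $ar\to0$, because $K\to\infty$ and $K=o(n^{2/5})$. Write $\beta=\beta^*+a\delta$ and $h_\delta=B^T\beta-\tau_0$. Thus $h_\delta=h_0+aB^T\delta$, and $|h_0|\le Ca$ by (S3). Define
$$S(\delta)=\frac K{na}\sum_{i=1}^nB(X_i)\,\varphi_i\{h_\delta(X_i)\},\qquad W=\frac K{na}\sum_{i=1}^nB(X_i)\,\varphi_i(0),$$
$$z=\frac Ka\int B\,h_0\,\nu\,dQ,\qquad \mathbf H=K\mathbf D,$$
and define the remainder $R$ by
$$S(\delta)=W-z-\mathbf H\delta+R(\delta).\tag{5}$$

A *version* of $S(\delta)$, and hence of $R(\delta)$, is obtained by using any subgradient of $\rho$ in each summand of $S(\delta)$. For finite convex functions, subdifferentials add and obey the chain rule under affine maps [18, Theorems 23.8 and 23.9]. So the versions of $-S(\delta)$ are exactly the subgradients of
$$F(\delta)=\frac{K}{na^2}\,L_n(\beta^*+a\delta).$$

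By (S1), (S2) and the bounds on $\nu f$, the eigenvalues of $\mathbf H$ lie in a fixed interval $[\lambda,\Lambda]$ with $0<\lambda<\Lambda$, and $H_{kl}=0$ for $|k-l|>q$. By (S1), Property 2 and $K/(na^2)\le1$,
$$EW_k^2\le C,\qquad |z_k|\le C.\tag{6}$$
Finally, let $|\delta|_k=\sum_{l:|l-k|\le q}|\delta_l|$. The proof of Theorem 1 rests on the next two lemmas.

**Lemma 1.** *There are numbers $\eta=\eta_n\to0$ and random variables $\zeta_k\ge0$ with $E\zeta_k^{4/3}\le C$ such that every version of $R$ satisfies*
$$|R_k(\delta)|\le C\eta\,(|\delta|_k+\zeta_k)\qquad\text{for all }k\text{ and all }\|\delta\|\le r.\tag{7}$$

*Proof of Lemma 1.* First fix a nonrandom vector $v$ with coordinates in $[-3r,3r]$. Then $|h_v|\le Car$ everywhere, and $|h_v|\le Ca(1+|v|_k)$ wherever $B_k>0$. Choose $\eta\in(0,1]$ tending to zero with $\omega(Car)\le\eta^{2q+3}$. Since $z+\mathbf Hv=(K/a)\int Bh_v\nu\,dQ$, applying (4) with $s=h_v(u)$ gives
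$$|ER_k(v)|\le\eta\,\frac Ka\int B_k|h_v|\,dQ\le C\eta\,(1+|v|_k),\tag{8}$$
$$\operatorname{Var}R_k(v)\le\eta^{2q+3}\frac{K^2}{na^2}\int B_k^2\,dQ\le C\eta^{2q+3}.\tag{9}$$

Next consider the grid $\Gamma=\{\pm((1+\eta)^j-1):j=0,1,\dots\}$. With $\alpha=2/\{3(2q+1)\}$, summing a geometric series gives $\sum_{t\in\Gamma}(1+|t|)^{-\alpha}\le C/\eta$. The functions $S_k$ and $R_k$ depend only on the coordinates with $|l-k|\le q$. Let $\Gamma_k$ be the finite set of vectors that have these coordinates in $\Gamma\cap[-3r,3r]$ and all others zero. Then
$$\sum_{v\in\Gamma_k}(1+|v|_k)^{-2/3}\le\Big\{\sum_{t\in\Gamma}(1+|t|)^{-\alpha}\Big\}^{2q+1}\le C\eta^{-2q-1}.$$
Define $\xi_k\ge0$ and $\zeta_k$ by
$$\xi_k^2=\frac1{\eta^2}\sum_{v\in\Gamma_k}\frac{\{R_k(v)-ER_k(v)\}^2}{(1+|v|_k)^{2/3}},\qquad \zeta_k=1+\xi_k^{3/2}.$$
By (9), $E\xi_k^2\le C$, so $E\zeta_k^{4/3}\le C$. For $v\in\Gamma_k$, bounding one term by the whole sum and using Young's inequality gives
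$$|R_k(v)-ER_k(v)|\le\eta\,\xi_k(1+|v|_k)^{1/3}\le\eta\,(|v|_k+\zeta_k).$$
Together with (8), this proves the inequality in (7) at every point of $\Gamma_k$.

Now take any $\|\delta\|\le r$. For $|l-k|\le q$, let $\delta_l^-$ and $\delta_l^+$ be the nearest grid points strictly below and strictly above $\delta_l$. Set the other coordinates of $\delta^\pm$ to zero. The spacing of $\Gamma$ gives $|\delta_l^\pm-\delta_l|\le\eta(1+|\delta_l|)$ for $|l-k|\le q$. Hence $\delta^\pm\in\Gamma_k$ and $|\delta^\pm-\delta|_k\le C\eta(1+|\delta|_k)$.

By (S1), $h_{\delta^-}<h_\delta<h_{\delta^+}$ wherever $B_k>0$. So (3) gives, for every version of $S(\delta)$,
$$S_k(\delta^+)\le S_k(\delta)\le S_k(\delta^-).$$
Since $\mathbf H$ is banded with bounded entries, (5) yields
$$|R_k(\delta)|\le\max_\pm\big\{|R_k(\delta^\pm)|+C|\delta^\pm-\delta|_k\big\}\le C\eta\,(|\delta|_k+\zeta_k).\qquad\blacksquare$$

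**Lemma 2.** *There is a fixed $\theta\in(0,1)$ such that the norm $\|v\|_x=\sum_k\theta^{|k-Kx|}|v_k|$ satisfies $\|\mathbf H^{-1}v\|_x\le C\|v\|_x$. Moreover, $\sum_k|(\mathbf H^{-1})_{kl}|\le C$.*

*Proof of Lemma 2.* We use the standard polynomial argument for band matrices [15]. Write $\mathbf H^{-1}=\Lambda^{-1}\sum_{j\ge0}(I-\mathbf H/\Lambda)^j$. The $j$th power has spectral norm at most $(1-\lambda/\Lambda)^j$, and its $(k,l)$ entry vanishes if $j(q+1)<|k-l|$. Hence
$$|(\mathbf H^{-1})_{kl}|\le C\theta^{2|k-l|},\qquad\text{where }\theta^{2(q+1)}=1-\lambda/\Lambda.$$
Both claims follow by summing over $k$, using $\theta^{|k-Kx|}\le\theta^{|l-Kx|}\theta^{-|k-l|}$ for the first. $\blacksquare$

*Proof of Theorem 1.*

*Step 1: the Euclidean norm gives consistency.* By (6), $\|W-z\|=O_P(K^{1/2})=o_P(r)$. By Markov's inequality, $\|\zeta\|\le(\sum_k\zeta_k^{4/3})^{3/4}=O_P(r)$. Therefore (5) and (7) give
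$$\sup_{\|\delta\|=r}\delta^TS(\delta)\le-\lambda r^2+r\|W-z\|+C\eta\,r(r+\|\zeta\|)=-\{\lambda-o_P(1)\}r^2.$$
With probability tending to one this supremum is negative, and we work on that event. For $\|\delta\|=r$ and $t>1$, convexity gives
$$F(t\delta)\ge F(\delta)-(t-1)\,\delta^TS(\delta)>F(\delta).$$
So $F$ attains its minimum, and every minimizer $\hat\delta=(\hat\beta-\beta^*)/a$ satisfies $\|\hat\delta\|\le r$.

*Step 2: the term $z$ is negligible near $x$.* Fix $m$ and consider the indices with $|k-Kx|\le m$. The supports of these $B_k$ shrink to $x$. By (S3), C6 and ND, uniformly on these supports,
$$K^{q+1}h_0(u)\nu(u)f(u)=A\,\mathrm{Br}_{q+1}(Ku)+o(1)$$
for a constant $A$. By (S1) and periodicity,
$$K\int B_k(u)\,\mathrm{Br}_{q+1}(Ku)\,du=\int_0^1\mathrm{Br}_{q+1}(y)\sum_{j\in\mathbb Z}M(y+j)\,dy=0.$$
Since $K^{-q-1}\le a$, these $z_k$ tend to zero uniformly. By (6), the other indices contribute at most $C\theta^m$ to $\|z\|_x$. As $m$ is arbitrary, $\|z\|_x\to0$.

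*Step 3: the weighted norm gives the expansion.* Let $\tilde\delta=\mathbf H^{-1}W$. Some version of $S(\hat\delta)$ is zero, so (5) gives $\hat\delta-\tilde\delta=\mathbf H^{-1}\{R(\hat\delta)-z\}$. Weights whose indices are at most $q$ apart differ by a factor of at most $\theta^{-q}$. Hence Lemmas 1 and 2 give
$$\|\hat\delta-\tilde\delta\|_x\le C\|z\|_x+C\eta\,\big(\|\hat\delta-\tilde\delta\|_x+\|\tilde\delta\|_x+\|\zeta\|_x\big).$$
The weights have bounded sum, so $E\|\zeta\|_x\le C$ and $E\|\tilde\delta\|_x\le CE\|W\|_x\le C$. Moving $C\eta\|\hat\delta-\tilde\delta\|_x$ to the left shows that $\|\hat\delta-\tilde\delta\|_x=o_P(1)$. By (S1), $|B(x)^Tv|\le C\|v\|_x$. With (S3), this yields
$$\hat\tau(x)-\tau_0(x)-b^a(x)=aB(x)^T\mathbf H^{-1}W+o_P(a).$$
This is (1), with
$$Z_n=\sqrt{K/n}\sum_{i=1}^n\ell(X_i)\varphi_i(0),\qquad \ell(u)=B(x)^T\mathbf H^{-1}B(u).$$

*Step 4: the limit law.* By Property 2, the summands of $Z_n$ are independent and centered, and
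$$\operatorname{Var}Z_n=K\,B(x)^T\mathbf H^{-1}\mathbf G\mathbf H^{-1}B(x)=\Psi_n(x).$$
Lemma 2 and (S1) give $|\ell|\le C$ and $\int|\ell|\,dQ\le C/K$. Hence $\Psi_n(x)\le C$. By C11, the sum of the absolute moments of order $2+\gamma$ is at most
$$Cn\,(K/n)^{1+\gamma/2}K^{-1}=C(K/n)^{\gamma/2}\to0.$$
If $\Psi_n(x)\to\Psi(x)>0$, Lyapunov's theorem gives $Z_n\stackrel D\to N(0,\Psi(x))$. If $\Psi(x)=0$, Chebyshev's inequality gives the same conclusion. When $n=O(K^{2q+3})$, we have $a=O(\sqrt{K/n})$, so (2) follows from (1). $\blacksquare$

*Proof of Theorem 2.* We check C9–C11 with $\rho'=\operatorname{sgn}$.

We have $\Phi''(s\mid u)=2f_e(s\mid u)$, and $\bar w$ is bounded by C12 and $|c|<1$. This gives C9.

Since $0\le\Delta(s)\le2|s|\,I(|e|\le|s|)$, Property 1 and C12 bound the expectation in C10 by $C|s|^3$.

By C1 and C2, $\bar w(u)=P(T=t\mid X=u)\,|w(u,t)c(u,t)|$ for both values of $t$. Therefore
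$$E[(wc)^2\mid X=u]=\bar w(u)\,\{|w(u,1)c(u,1)|+|w(u,-1)c(u,-1)|\}.$$
By ND and the upper bounds on $f$ and $f_e$, the function $\bar w$ is bounded away from zero. So C12 makes $wc$ bounded even when $\gamma=0$, and C11 holds.

Theorem 1 now applies with $\mathbf D=2\mathbf D_1$. $\blacksquare$

## B. Counterexamples to the Unadjusted Statement

These examples support Remarks 1 and 2 and are not used in the proofs. Take $q=0$, $x=1/2$, $p=1/2$, $w=1$, $c=T/2$ and $g=b_0=0$. Unless stated otherwise, $X$ is uniform, $\tau_0=0$, $\varepsilon$ is an independent standard normal variable, and $K$ is odd with $K^3/n\to1$.

### B.1. Square error loss

For $\rho(y)=y^2/2$, the estimate $\hat\tau(x)$ is the mean of $2T_iY_i=\tau_0(X_i)+2T_i\varepsilon_i$ over the knot interval containing $x$.

*(1) The constant.* The limit in (2) is $N(0,4)$. Here $\mathbf D=\mathbf G=I/(4K)$, so $\Psi_n(x)=4$. The factor $1/(4K)$ would give variance $1$.

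*(2) Too few knots.* Let $\tau_0(u)=u^2$. Its mean over the interval exceeds $\tau_0(x)+b^a(x)$ by $1/(12K^2)$. If instead $K=o(n^{1/5})$, the left side of (2) diverges.

*(3) Continuity in ND.* Let $\tau_0(u)=u$, with $f=1/2$ to the left of $x$ and $f=3/2$ to the right. Then $b^a(x)=0$, while the conditional mean over the interval is $\tau_0(x)+1/(8K)$. The limit in (2) has mean $1/8$.

*(4) Uniformity in C11.* Given $X=u\ne x$, let $\varepsilon=\pm|u-x|^{-2}$ with probability $|u-x|^4/2$ each, and let $\varepsilon=0$ otherwise. All conditional moments are finite, and $\Psi_n(x)=4$. The expected number of nonzero errors in the interval is at most $nK^{-5}\to0$. So $\hat\tau(x)=0$ with probability tending to one.

### B.2. Piecewise linear losses

Let $K_j=3^{4^j}$ and $I_j=[-2/K_j,-1/K_j]$ for $j\ge1$, and consider $n=K_j^3$, $K=K_j$. Let $\varepsilon$ be uniform on $[-1,1]$ given $X$, with one change: when $K_{j+1}^{-1}\le2|X-x|<K_j^{-1}$, the mass of $I_j$ is moved to the point $-2$.

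*(5) Uniformity in C9.* Take $\rho(y)=|y|$. For each $u$, $\Phi''(s\mid u)=1$ near $s=0$. The estimate is a median of about $K_j^2$ variables $2T_i\varepsilon_i$. With probability tending to one, all come from the $j$th covariate region. Their law is symmetric, with density $1/8$ on $2<K_j|y|<4$ and $1/4$ elsewhere near zero. By the binomial central limit theorem, $K_j\hat\tau(x)$ converges to an increasing, piecewise linear, nonlinear function of a normal variable. This limit is not normal.

*(6) Conditioning in C10.* Put $J_j=K_j^{3/2}$ and $\rho(y)=|y|+\sum_{j\ge1}J_j(y-4j)_+$. In the $j$th covariate region, use part of the atom at $-2$ to place density $1/J_j$ on $4j+I_j$. Now $\Phi''(s\mid u)=1$ for all $u$ and $|s|<1$, so C9 and ND hold. Condition C11 holds with $\gamma=1$, because $(1+\sum_{i<j}J_i)^3/J_j$ is bounded.

The unconditional form of C10 follows by dominated convergence, since
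$$E\sup_{|s|<1}\{\rho'(e-s)-\rho'(e)\}^2\le4+\sum_jJ_jK_j^{-2}<\infty.$$
Yet at $n=K_j^3$, the expected number of errors exceeding $1$ in the knot interval is $O(K_j/J_j)\to0$. The estimator therefore has the same nonnormal limit as in example (5).
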